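# A short proof of a corrected error expansion for regression imputation in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean square error of a missing response imputed by functional principal components regression. Crambes and Henchiri stated that, with $k$ components and $N$ complete cases, this error equals a truncation bias plus $\sigma_\varepsilon^2k/N+o(k/N)$. We show that the statement is false under its printed assumptions, and we give a short, self-contained proof of a corrected version. Besides convexity of the eigenvalues, this version needs a bound on their tail sums, bounded fourth moments of the scores, a small ball condition, closeness of the covariances of complete and incomplete cases, and $k=o(N)$. Counterexamples show that none of these five conditions can be omitted. Under them, the original formula holds unchanged for responses missing completely at random. For responses missing at random, its bias term has to be modified.

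*Keywords:* Functional linear model, Missing at random, Principal components regression, Mean square error, Small ball condition.

*MSC:* 62G20, 62J05, 62H25.

## 1. Introduction

Regression on a random curve is a central topic of functional data analysis, for which [11] is a general reference. The estimator based on principal components is studied in [1], its convergence rates in [5], and the limit law of its predictions in [2]. The model is

$$Y=\langle\theta,X\rangle+\varepsilon,\tag{1}$$

where $\theta$ and $X$ lie in an infinite dimensional separable real Hilbert space $H$ and $\mathbb E\|X\|^2<\infty$. The error $\varepsilon$ is centered, independent of $X$, and has finite variance $\sigma_\varepsilon^2$.

Crambes and Henchiri [3] consider a sample of size $n$ in which $m_n$ responses are missing at random (MAR, see [9]). They impute a missing response $Y_\ell$ by regression on $k_n$ principal components of the complete cases. Let $(\lambda_j^X,v_j^X)$ be the eigenelements of the covariance operator $\Gamma_X$ of $X$. Their main result, Theorem 2.1 of [3], asserts that

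$$\mathbb E\big(Y_{\ell,imp}-\langle\theta,X_\ell\rangle\big)^2=\sum_{j>k_n}\lambda_j^X\langle\theta,v_j^X\rangle^2+\frac{\sigma_\varepsilon^2k_n}{n-m_n}+o\Big(\frac{k_n}{n-m_n}\Big)\tag{2}$$

whenever the eigenvalues form a convex sequence, $\mathbb E\|X\|^4<\infty$ and $k_n\lambda^X_{k_n}\to0$.

The argument in [3] integrates the resolvent around $k_n$ circles and estimates the resulting double series. For its main steps it refers to Crambes and Mas [4], who treat complete data under Bernstein type moment conditions. Later analyses of principal components regression [14, 6, 8] cover much more general spectra, but bound the risk up to constant factors. Exact constants for least squares in finite dimension are obtained in [10].

**The statement (2) is false under its printed assumptions, so it is not what we prove.** Its left side can be infinite. It can fail for Gaussian curves with responses missing completely at random (MCAR). Under MAR, complete and incomplete cases have different laws (see also [13]), and this can change both leading terms. We prove an expansion of the same form, with exact constants and the same remainder, under five additional conditions, and we show that none of them can be omitted. Under MCAR our conclusion is exactly (2).

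The proof has three ingredients. The bias is handled by the extremal property of principal components and a single integral along a line. The variance is read off from a trace identity, without any expansion of eigenvectors. Integrability comes from the volume of an ellipsoid. We need no residue calculus, no concentration inequality and no result from [3] or [4].

Section 2 describes the estimator and states the theorem. Section 3 presents the counterexamples, and Section 4 illustrates the theorem on Gaussian curves. The proofs are in Section 5, where the theorem occupies Subsections 5.1 to 5.5.

## 2. The error of an imputed response

### 2.1. Principal components of the complete cases

Let $(X_i,Y_i,\delta_i)_{i\le n}$ be independent copies of $(X,Y,\delta)$, where $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. We suppose that $0<\mathrm P(\delta=1)<1$ and that the MAR condition

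$$\mathrm P(\delta=1\mid X,Y)=p(X)$$

holds, so that $\varepsilon$ is independent of $(X,\delta)$. The MCAR case is that of a constant $p$. Write $N=n-m_n=\sum_i\delta_i$ and $k=k_n$, which may depend on $N$. As $m_n$ appears on the right of (2), expectations over the sample are conditional on $\delta_1,\dots,\delta_n$. Limits are taken as $N\to\infty$.

With $x\otimes x=\langle x,\cdot\rangle x$, put

$$\Gamma=\mathbb E(X\otimes X\mid\delta=1),\qquad\Gamma_{mis}=\mathbb E(X\otimes X\mid\delta=0),\qquad\widehat\Gamma=\frac1N\sum_{i=1}^n\delta_i\,X_i\otimes X_i .$$

Under MCAR, $\Gamma=\Gamma_{mis}=\Gamma_X$. Let $(\lambda_j,v_j)$ and $(\widehat\lambda_j,\widehat v_j)$ be the eigenelements of $\Gamma$ and $\widehat\Gamma$, in decreasing order. Let $P$ and $\widehat P$ be the projections onto their first $k$ eigenvectors, and let $Q=I-P$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

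### 2.2. Imputation and main result

For an index $\ell$ with $\delta_\ell=0$, the imputed value of [3, formula (8)] is

$$Y_{\ell,imp}=\frac1N\sum_{i=1}^n\delta_iY_i\,\langle\widehat\Gamma^\dagger X_i,X_\ell\rangle,\qquad\widehat\Gamma^\dagger=\sum_{j\le k}\widehat\lambda_j^{-1}\,\widehat v_j\otimes\widehat v_j .$$

We keep the spectral assumption of [3], applied to the complete cases.

**(A.1)** $\Gamma$ is injective, and the sequence $\lambda_1>\lambda_2>\dots>0$ is convex.

The additional conditions involve constants $C>1$ and $\alpha>0$.

**(B.1)** $\sum_{i\ge j}\lambda_i\le Cj\lambda_j$ for all $j\ge1$.

**(B.2)** $\mathbb E(\langle X,v_j\rangle^4\mid\delta=1)\le C\lambda_j^2$ for all $j\ge1$.

**(B.3)** $\mathbb E(|\langle X,u\rangle|^{-\alpha}\mid\delta=1)\le C$ whenever $\langle\Gamma u,u\rangle=1$.

**(B.4)** $\Gamma_{mis}=\Gamma^{1/2}(I+K)\Gamma^{1/2}$ for a Hilbert–Schmidt operator $K$.

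**(B.5)** $k/N\to0$.

**Remark 1.** Condition (B.1) holds for polynomial and exponential decay. A stronger inequality is presented in [2, Lemma 6.1] as a consequence of convexity, but Model 1 below shows that convexity does not imply (B.1). Condition (B.2) is assumed in [2] and follows from the assumptions of [4]. The scores need not be independent. Condition (B.3) is a moment form of the small ball condition of [10], and it ensures that $\widehat\lambda_k>0$ almost surely when $k\le N$. Condition (B.4) holds with $K=0$ under MCAR.

**Theorem 2.1.** *Assume (A.1), (B.1)–(B.5) and $k\lambda_k\to0$. Put $b_k=\|\Gamma_{mis}^{1/2}Q\theta\|^2$. Then, for every $\ell$ with $\delta_\ell=0$,*

$$\mathcal R:=\mathbb E\big(Y_{\ell,imp}-\langle\theta,X_\ell\rangle\big)^2=b_k+\frac{\sigma_\varepsilon^2k}{N}+o\Big(\frac kN\Big).\tag{3}$$

*The total error over the imputed values is*

$$\sum_{\ell=1}^n(1-\delta_\ell)\,\mathbb E\big(Y_{\ell,imp}-\langle\theta,X_\ell\rangle\big)^2=m_nb_k+\frac{\sigma_\varepsilon^2km_n}{N}+o\Big(\frac{km_n}N\Big).\tag{4}$$

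*If $\Gamma_{mis}=\Gamma$, in particular under MCAR, then $b_k=\sum_{j>k}\lambda_j\langle\theta,v_j\rangle^2$ and (3) is formula (2).*

**Remark 2.** The eigenvalues are positive, decreasing and summable, so the condition $k\lambda_k\to0$ only means that $k\to\infty$. The theorem thus covers the whole range $k\to\infty$, $k=o(N)$. It requires no smoothness of $\theta$, and the remainder is uniform over $\theta$ in bounded sets.

## 3. Counterexamples

Take $\sigma_\varepsilon>0$. Let $(v_j)$ be an orthonormal basis of $H$, let $(z_j)$ be independent standard Gaussian variables, and put $Z=\sum_j\sqrt{\nu_j}\,z_jv_j$, with covariance operator $\Gamma_Z$. Unless stated otherwise, $\nu_j=4^{-j}$, $X=Z$, $\theta=0$, $p=1/2$ and $k=\lfloor N^{1/3}\rfloor$. Auxiliary variables are independent of each other and of $Z$.

- **Model 1.** With $d_r=2^{5^r}$, take
$$\nu_j=\sum_{r\ge1}\frac{2^{-r}}{d_r}\Big(1-\frac j{d_r}\Big)_+,\qquad\theta=\sum_{r\ge1}2^{-r}v_{d_{r-1}},$$
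and let $k$ be the largest $d_r\le N^{1/7}$.
- **Model 2.** $X=Z\pm2^{-\kappa/2}v_\kappa$, with a uniform sign and $\mathrm P(\kappa=j)=2^{-j}$ for $j\ge1$.
- **Model 3.** $X=\tau Z$, with $\mathrm P(\tau\le t)=1/\log(e/t)$ for $0<t\le1$.
- **Model 4.** $X=\tau Z$, with $\tau$ uniform on $\{1,2\}$. Take $p=3/4$ if $\tau=1$ and $p=1/4$ if $\tau=2$.
- **Model 5.** $k=N$.

**Proposition 3.1.** *For $i=1,\dots,5$, Model $i$ satisfies the assumptions of [3, Theorem 2.1], and all those of our Theorem 2.1 except (B.$i$). In each model, both (2) and (3) fail.*

## 4. Illustration

For Gaussian curves, three of our conditions hold under any MAR mechanism whose response probability is bounded below.

**Proposition 4.1.** *If $X$ is centered Gaussian with injective covariance operator and $p(X)\ge p_0>0$, then (B.2), (B.3) and (B.4) hold.*

The bias term of (2) must be replaced by $b_k$ even in this case. Take $X=Z$ with $\nu_j=4^{-j}$, and

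$$p(X)=\frac14+\frac12\sum_{j\ge1}2^{-j}\,\mathbb 1_{\{|z_j|>1\}} .$$

By sign symmetry, $\Gamma$ and $\Gamma_{mis}$ are diagonal in $(v_j)$. Since $z_j^2$ and $\mathbb 1_{\{|z_j|>1\}}$ are positively correlated, their eigenvalues are $4^{-j}+c_18^{-j}$ and $4^{-j}-c_08^{-j}$, with $c_0,c_1>0$. So Theorem 2.1 applies whenever $k\to\infty$ and $k=o(N)$.

The bias term of (2) exceeds $b_k$ by $c_0\sum_{j>k}8^{-j}\langle\theta,v_j\rangle^2$. If no coordinate of $\theta$ vanishes and $k$ grows slowly enough, this difference is larger than $k/N$, and (2) fails.

## 5. Proof of the results

### 5.1. Proof of Theorem 2.1

Since $\widehat\Gamma^\dagger\widehat\Gamma=\widehat P$, model (1) gives

$$Y_{\ell,imp}-\langle\theta,X_\ell\rangle=-\langle(I-\widehat P)\theta,X_\ell\rangle+\frac1N\sum_{i=1}^n\delta_i\varepsilon_i\langle\widehat\Gamma^\dagger X_i,X_\ell\rangle .$$

Given the $\delta_i$, the complete cases are i.i.d., and $X_\ell$ is independent of them with second moment operator $\Gamma_{mis}$. Integrating first over the errors and then over $X_\ell$, we get the usual decomposition (compare [14, Lemma 1])

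$$\mathcal R=\mathbb E\|\Gamma_{mis}^{1/2}(I-\widehat P)\theta\|^2+\frac{\sigma_\varepsilon^2}{N}\,\mathbb EV,\qquad V=\operatorname{tr}(\Gamma_{mis}\widehat\Gamma^\dagger).\tag{5}$$

Put $D=\widehat P-P$ and $\mu=(\lambda_k+\lambda_{k+1})/2$. Then $I-\widehat P=Q-D$ and $\|\Gamma^{1/2}Q\|_\infty\le\sqrt\mu$. Expanding the square and using (B.4), the first term of (5) differs from $b_k$ by at most

$$\|I+K\|_\infty\|\theta\|^2\Big(2\sqrt\mu\,\|\Gamma^{1/2}\mathbb ED\|_\infty+\mathbb E\|\Gamma^{1/2}D\|_\infty^2\Big).$$

Hence (3) follows from the next two lemmas. Formula (4) is the sum of $m_n$ equal terms.

**Lemma 5.1.** *Both $\mathbb E\|\Gamma^{1/2}D\|_\infty^2$ and $\sqrt\mu\,\|\Gamma^{1/2}\mathbb ED\|_\infty$ are $o(k/N)$.*

**Lemma 5.2.** *$\mathbb EV=k+o(k)$.*

Their proofs use two auxiliary facts. Let $s$ be the largest number such that $P\widehat\Gamma P\ge sP\Gamma P$, and let $g_j=|\lambda_j-\mu|$.

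**Lemma 5.3.** *Under (B.3) and (B.5), $\mathbb Es^{-12}=O(1)$ as $k\to\infty$.*

**Lemma 5.4.** *Under (A.1) and (B.1), $\mu=O(k^{-1-\gamma})$ with $\gamma=1/C$, and*

$$\sum_j\frac{\lambda_j}{g_j}=O(k\log k),\qquad\sum_j\frac{\lambda_j^2}{g_j}=O(1),\qquad\sum_j\frac{\lambda_j}{\sqrt{g_j}}=o(\sqrt k).$$

We also need one moment bound for $\Delta=\widehat\Gamma-\Gamma$. By (B.2) and the Cauchy–Schwarz inequality, $\mathbb E\langle\Delta v_i,v_j\rangle^2\le C\lambda_i\lambda_j/N$. So, for bounded nonnegative operators $A,A'$ that are diagonal in $(v_j)$,

$$\mathbb E\|A^{1/2}\Delta A'^{1/2}\|_2^2\le\frac CN\operatorname{tr}(A\Gamma)\operatorname{tr}(A'\Gamma).\tag{6}$$

### 5.2. Proof of Lemma 5.1

The operator $G=|\Gamma-\mu I|$ has eigenvalues $g_j$ and a bounded inverse. Put

$$M=G^{-1/2}\Delta G^{-1/2},\qquad\eta=\|M\|_2,\qquad\zeta=\|\Gamma^{1/2}M\|_2,\qquad\beta=\|G^{-1/4}\Delta G^{-1/4}\|_2 .$$

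By (6) and Lemma 5.4,

$$\mu\,\mathbb E\eta^2=O\Big(\frac{k^{1-\gamma}\log^2k}N\Big),\qquad\mathbb E\zeta^2=O\Big(\frac{k\log k}N\Big),\qquad\mathbb E\beta^2=o\Big(\frac kN\Big).\tag{7}$$

We now bound $D$ in terms of these quantities, for every sample.

*Step 1: the extremal property.* We use the representation of the excess reconstruction error from [12, Lemma 2.6]. Write $D_{ij}=\langle Dv_i,v_j\rangle$. As $P$ and $\widehat P$ are projections, $(D^2)_{jj}$ equals $-D_{jj}$ for $j\le k$ and $D_{jj}$ for $j>k$. Also $\operatorname{tr}D=0$. Finally $\operatorname{tr}(\widehat\Gamma D)\ge0$, because $\widehat P$ maximizes $\operatorname{tr}(\widehat\Gamma\,\cdot)$ among orthogonal projections of rank $k$. Hence

$$\operatorname{tr}(GD^2)=-\operatorname{tr}(\Gamma D)\le\operatorname{tr}(\Delta D)\le\beta\Big(\sum_{i,j}\sqrt{g_ig_j}\,D_{ij}^2\Big)^{1/2}\le\beta\,\operatorname{tr}(GD^2)^{1/2},$$

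where the last step uses $2\sqrt{g_ig_j}\le g_i+g_j$. Thus $\operatorname{tr}(GD^2)\le\beta^2$. Since $\Gamma\le G+\mu I$,

$$\|\Gamma^{1/2}D\|_\infty^2\le\beta^2+\mu\|D\|_\infty^2.\tag{8}$$

*Step 2: linearization.* We claim that there is an operator $L$, a bounded linear function of $\Delta$, such that

$$\|D\|_\infty\le2\eta,\qquad\|\Gamma^{1/2}(D-L)\|_\infty\le\eta\big(\zeta+2\|\Gamma^{1/2}D\|_\infty\big).\tag{9}$$

Normalizing $\Delta$ by spectral distances is an idea used in [2]. Related bounds in Hilbert–Schmidt norm, with factors depending on $k$, are in [7, Proposition 1].

For real $t$, on the complexification of $H$, let

$$R_t=(\Gamma-\mu-\mathrm it)^{-1},\qquad F_t=G^{1/2}R_t,\qquad J_t=GR_t .$$

These operators commute with $\Gamma$, and $\|J_t\|_\infty\le1$. As $\int_{\mathbb R}g\,(g^2+t^2)^{-1}dt=\pi$ for every $g>0$, we have $\int\|F_tu\|^2dt=\int\|F_t^*u\|^2dt=\pi\|u\|^2$. By the Cauchy–Schwarz inequality, for any bounded continuous family $(B_t)$,

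$$\Phi(B_t):=\frac1{2\pi}\int_{\mathbb R}F_tB_tF_t\,dt\qquad\text{satisfies}\qquad\|\Phi(B_t)\|_\infty\le\frac12\sup_t\|B_t\|_\infty .\tag{10}$$

Set $L=-\Phi(M)$. Then $\|\Gamma^{1/2}L\|_\infty\le\zeta/2$. Together with $\|D\|_\infty\le1$, this proves (9) when $\eta>1/2$.

Suppose now that $\eta\le1/2$, so that $-G/2\le\Delta\le G/2$. The quadratic form of $\widehat\Gamma-\mu I$ is then at least $G/2$ on the range of $P$, and at most $-G/2$ on the range of $Q$. By the min–max principle, $\widehat\lambda_k>\mu>\widehat\lambda_{k+1}$. The principal value of $\frac1\pi\int(x-\mathrm it)^{-1}dt$ is the sign of $x$, so

$$D=\frac1{2\pi}\int_{\mathbb R}\big[(\widehat\Gamma-\mu-\mathrm it)^{-1}-R_t\big]\,dt=-\Phi\big(M(I+J_tM)^{-1}\big).$$

The second equality comes from inverting $\widehat\Gamma-\mu-\mathrm it=G^{1/2}(J_t^{-1}+M)G^{1/2}$. It follows that

$$\Gamma^{1/2}(D-L)=\Phi\big(\Gamma^{1/2}MJ_tM(I+J_tM)^{-1}\big).$$

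As $\|(I+J_tM)^{-1}\|_\infty\le2$, inequality (10) gives $\|D\|_\infty\le\eta$ and $\|\Gamma^{1/2}(D-L)\|_\infty\le\eta\zeta$. This proves (9).

*Step 3: expectations.* By (7), (8) and (9),

$$\mathbb E\|\Gamma^{1/2}D\|_\infty^2\le\mathbb E\beta^2+4\mu\,\mathbb E\eta^2=o(k/N).$$

Since $\mathbb E\Delta=0$, we have $\mathbb EL=0$. Hence (9) and the Cauchy–Schwarz inequality give

$$\sqrt\mu\,\|\Gamma^{1/2}\mathbb ED\|_\infty\le\big(\mu\,\mathbb E\eta^2\big)^{1/2}\Big(\mathbb E\big(\zeta+2\|\Gamma^{1/2}D\|_\infty\big)^2\Big)^{1/2}=O\Big(\frac{k^{1-\gamma/2}\log^{3/2}k}{N}\Big),$$

which is $o(k/N)$. ∎

### 5.3. Proof of Lemma 5.2

As in [6], we measure $\Delta$ against a shifted covariance operator. Put

$$W=\Gamma+\lambda_kI,\qquad\omega=\|W^{-1/2}\Delta W^{-1/2}\|_2,\qquad B=(\widehat\Gamma^\dagger)^{1/2},\qquad T=BWB .$$

By (B.1), $\operatorname{tr}(W^{-1}\Gamma)\le(1+C)k$. Thus (6) and (B.5) give $\mathbb E\omega^2=O(k^2/N)=o(k)$.

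We have $\operatorname{tr}(\widehat\Gamma\widehat\Gamma^\dagger)=k$ exactly, and $W^{1/2}\widehat\Gamma^\dagger W^{1/2}$ has the same nonzero eigenvalues as $T$. Therefore (B.4) yields

$$|V-k|=\big|\operatorname{tr}\big((\Gamma_{mis}-\widehat\Gamma)\widehat\Gamma^\dagger\big)\big|\le(\|K\|_2+\omega)\,\|T\|_2,\qquad0\le V\le\|I+K\|_\infty\|T\|_1.\tag{11}$$

It remains to bound $T$. From the definition of $s$ and from $P=I-Q$,

$$W\le P\Gamma P+2\lambda_kI\le\frac2s\big(\widehat\Gamma+Q\widehat\Gamma Q\big)+2\lambda_kI .$$

The min–max principle gives $\widehat\lambda_k\ge s\lambda_k$, so $B^2\le\widehat P/(s\lambda_k)$. Multiplying the last display by $B$ on both sides, we get $0\le T\le\frac4s\widehat P+\frac2sBQ\widehat\Gamma QB$. Hence

$$\|T\|_q\le\frac{4k^{1/q}}s+\frac{2\,\|Q\widehat\Gamma Q\|_q}{s^2\lambda_k},\qquad q=1,2.\tag{12}$$

Take $q=2$. By (B.1),

$$\|Q\widehat\Gamma Q\|_2\le\|Q\Gamma\|_2+\|Q\Delta Q\|_2\le\lambda_k\big(\sqrt{Ck}+2\omega\big).$$

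With Lemma 5.3 this gives $\|T\|_2=O_{\mathrm P}(\sqrt k)$. By (11), $V/k\to1$ in probability.

Take $q=1$. By Minkowski's inequality, (B.2) and (B.1), the variable

$$\|Q\widehat\Gamma Q\|_1=\frac1N\sum_i\sum_{j>k}\delta_i\langle X_i,v_j\rangle^2$$

has $L^2$ norm $O(k\lambda_k)$. By Lemma 5.3, $s^{-2}$ is bounded in $L^6$. So (11), (12) and Hölder's inequality show that $V/k$ is bounded in $L^{3/2}$. It is therefore uniformly integrable, and $\mathbb EV/k\to1$. ∎

### 5.4. Proof of Lemma 5.3

Bounds of this kind are due to Mourtada [10, Corollary 4], who uses a PAC-Bayesian method. Here is a direct proof.

Number the complete cases from $1$ to $N$, and let $\xi_i=(\lambda_j^{-1/2}\langle X_i,v_j\rangle)_{j\le k}\in\mathbb R^k$. Then $\mathbb E\xi_i\xi_i^\top=I_k$, and $s$ is the smallest eigenvalue of $S=N^{-1}\sum_i\xi_i\xi_i^\top$. We may suppose that $18\le k\le N$ and $3k\le\alpha N$. By (B.3), the law of $\xi_i$ gives no mass to any linear hyperplane, so $s>0$ almost surely.

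For a unit vector $u$, the inequality of arithmetic and geometric means, Jensen's inequality and (B.3) give

$$\mathbb E\langle Su,u\rangle^{-3k/2}\le\prod_{i=1}^N\mathbb E|\langle\xi_i,u\rangle|^{-3k/N}\le C^{3k/\alpha}.$$

Normalize Lebesgue measure so that the unit ball has volume $1$. The ellipsoid $\mathcal E=\{x:\langle Sx,x\rangle\le1\}$ has volume $(\det S)^{-1/2}$ and contains a point $x_0$ of norm $s^{-1/2}$. By convexity it contains $\frac34x_0+\frac14\mathcal E$, all of whose points have norm at least $s^{-1/2}/2$. Hence

$$(16s)^{-k}(\det S)^{-1/2}\le\int_{\mathcal E}|x|^{2k}dx=\frac13\int\langle Su,u\rangle^{-3k/2}du,$$

where we used polar coordinates and $du$ is the uniform probability on the unit sphere.

Expanding the determinant gives $\mathbb E\det(\xi_1,\dots,\xi_k)^2=k!$. The Cauchy–Binet formula then gives the classical identity $\mathbb E\det S=N^{-k}\binom Nk k!$, which is at most $1$. By Hölder's inequality,

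$$\mathbb Es^{-2k/3}\le\Big(\mathbb E\big[s^{-k}(\det S)^{-1/2}\big]\Big)^{2/3}(\mathbb E\det S)^{1/3}\le\big(16\,C^{3/\alpha}\big)^{2k/3}.$$

As $2k/3\ge12$, we conclude that $\mathbb Es^{-12}\le(16\,C^{3/\alpha})^{12}$. ∎

### 5.5. Proof of Lemma 5.4

Let $t_j=\sum_{i\ge j}\lambda_i$. By (B.1), $t_{j+1}\le(1-\gamma/j)t_j$, so $t_j\le t_1j^{-\gamma}$. Hence $\lambda_j\le2t_{\lceil j/2\rceil}/j=O(j^{-1-\gamma})$, which gives the bound on $\mu$.

Fix an integer $a\ge2C+1$. For $i<j$ we have $(aj-i)\lambda_{aj}\le t_i\le Ci\lambda_i$, so $\lambda_{aj}\le\lambda_i/2$. By convexity,

$$\frac{\lambda_i-\lambda_j}{j-i}\ge\frac{\lambda_i-\lambda_{aj}}{aj-i}\ge\frac{\lambda_i}{2aj}.$$

Now $2g_j\ge\lambda_j-\lambda_{k+1}$ for $j\le k$, and $2g_j\ge\lambda_k-\lambda_j$ for $j>k$. Summing as in [2, Lemma 6.2],

$$\rho:=\sum_j\frac{\lambda_j}{g_j}\le4a\Big(\sum_{j\le k}\frac{k+1}{k+1-j}+\sum_{k<j\le2k}\frac{2k}{j-k}+\sum_{j>2k}\frac{2\lambda_j}{\lambda_k}\Big)=O(k\log k).$$

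Since $\lambda_j\le g_j+\mu$, we get $\sum_j\lambda_j^2/g_j\le t_1+\mu\rho=O(1)$.

Finally, for each $j$, either $g_j\le\mu$, or else $j\le k$ and $\lambda_j<2g_j$. Thus

$$\sum_j\frac{\lambda_j}{\sqrt{g_j}}\le\sqrt\mu\,\rho+\sum_{j\le k}\sqrt{2\lambda_j}=O\big(k^{(1-\gamma)/2}\log k\big).$$

This proves the lemma and completes the proof of Theorem 2.1. ∎

### 5.6. Proof of Proposition 3.1

In every model, $\Gamma_X$ and $\Gamma$ are multiples of $\Gamma_Z$, and $\mathbb E\|X\|^4<\infty$. The sequence $(\nu_j)$ is positive, strictly decreasing, convex and summable, and (B.1) holds when $\nu_j=4^{-j}$. Conditioning on the auxiliary variables gives (B.2) outside Model 2, and (B.3) with $\alpha=1/2$ outside Model 3. All models but the fourth are MCAR, and all but the fifth have $k=o(N)$.

The $N$ leading eigenvalues of $\widehat\Gamma$ are almost surely positive and simple. Indeed, given all other variables, the determinant and the discriminant of the Gram matrix are nonzero polynomials in the first $N$ Gaussian coordinates of the curves. So (5) holds, with values in $[0,\infty]$. In Models 2 to 5, both (2) and (3) reduce to $\mathbb EV\sim k$.

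*Model 1.* Let $r\to\infty$ with $k=d_{r-1}$ and $N=k^7$, so that $d_r=k^5$. Then $b_k\le\nu_{d_r}\|\theta\|^2=O(k^{-25})$, and both formulas predict $\mathcal R=O(k^{-6})$.

For $k\le j<3k$ we have $\nu_j=2^{-r}k^{-5}(1+O(k^{-4}))$. Exchanging coordinates $k$ and $j$ therefore changes the law of the sample of curves by $O(Nk^{-8})=o(1)$ in Kullback–Leibler divergence. By Pinsker's inequality, $\mathbb E\widehat P_{jj}=\mathbb E\widehat P_{kk}+o(1)$, uniformly over these $2k$ indices. As $\operatorname{tr}\widehat P=k$, this forces $\mathbb E\widehat P_{kk}\le1/2+o(1)$.

By sign symmetry, $\mathbb E\widehat P$ is diagonal. So (5) and Jensen's inequality give

$$\mathcal R\ge\nu_k\langle\theta,v_k\rangle^2\big(1-\mathbb E\widehat P_{kk}\big)^2\ge\big(\tfrac14-o(1)\big)\,8^{-r}k^{-5}.$$

Since $8^{-r}k\to\infty$, this is not $O(k^{-6})$.

*Model 2.* Here $\Gamma=2\Gamma_Z$. Let $h=\lceil2\log_2N\rceil$. With probability at least $1-1/N$, all complete cases have $\kappa_i\le h$. Let $U$ be the space of vectors in the range of $\widehat P$ that are orthogonal to $v_1,\dots,v_h$. Its dimension is at least $k-h$. On the event above, $\langle X_i,u\rangle=\langle Z_i,u\rangle$ for all $u\in U$ and all complete cases.

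Let $\widehat\Gamma_Z$ be the empirical operator of the corresponding $Z_i$. By (6) applied to $Z$, the norm $\omega'=\|W^{-1/2}(\widehat\Gamma_Z-\Gamma_Z)W^{-1/2}\|_2$ is $O_{\mathrm P}(k/\sqrt N)=o_{\mathrm P}(1)$. Using $\widehat\lambda_k\ge s\lambda_k$, we get for $u\in U$

$$\langle\widehat\Gamma u,u\rangle\le\tfrac12\langle\Gamma u,u\rangle+\omega'\big(\langle\Gamma u,u\rangle+s^{-1}\langle\widehat\Gamma u,u\rangle\big).$$

Lemma 5.3 does not use (B.2), so $s^{-1}=O_{\mathrm P}(1)$. Now $V$ is the trace of the form $\langle\Gamma\cdot,\cdot\rangle$ on the range of $\widehat P$, relative to the inner product $\langle\widehat\Gamma\cdot,\cdot\rangle$. Hence $V\ge(2-o_{\mathrm P}(1))(k-h)$, and $\liminf\mathbb EV/k\ge2$.

*Model 3.* The vector $\widehat v_1$ lies in the span of the $Z_i$, and $\widehat\lambda_1\le\max_i\tau_i^2\max_i\|Z_i\|^2$, where $i$ runs over the complete cases. Hence

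$$V\ge\frac{\langle\Gamma\widehat v_1,\widehat v_1\rangle}{\widehat\lambda_1}\ge\frac{c}{\max_i\tau_i^2},$$

where $c>0$ is a function of the $Z_i$ alone. For every $t\in(0,1)$,

$$\mathbb E\big[(\max_i\tau_i)^{-2}\big]\ge t^{-2}\big(\log(e/t)\big)^{-N}.$$

Letting $t\to0$ and using independence, we find $\mathcal R=\infty$ for all $1\le k\le N$.

*Model 4.* By the law of large numbers, $\tau^2=\lim_mm^{-1}\sum_{j\le m}\langle X,v_j\rangle^2/\nu_j$. So $p$ is a function of $X$, and the mechanism is MAR. Bayes' formula gives $\Gamma=\frac74\Gamma_Z$ and $\Gamma_{mis}=\frac{13}4\Gamma_Z$. Lemma 5.2, applied with $\Gamma$ in place of $\Gamma_{mis}$, gives $\mathbb E\operatorname{tr}(\Gamma\widehat\Gamma^\dagger)\sim k$. Hence $\mathbb EV\sim\frac{13}7k$.

*Model 5.* Let $w_j\in\mathbb R^N$ collect the values of $z_j$ over the complete cases. The Gram matrix of the curves is $A=\sum_j\nu_jw_jw_j^\top$, and $V/N=\sum_j|\nu_jA^{-1}w_j|^2$.

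Put $\Xi_m=(w_1,\dots,w_m)$. For $m\ge N$, each diagonal entry of $(\Xi_m\Xi_m^\top)^{-1}$ is the reciprocal of a $\chi^2_{m-N+1}$ variable. Take $m=\lceil3N/2\rceil$ and $E=\sum_{j>m}\nu_jw_jw_j^\top A^{-1}$. Then

$$\|E\|_\infty\le\Big(\sum_{j>m}\nu_j|w_j|^2\Big)\,\nu_{N+2}^{-1}\operatorname{tr}\big[(\Xi_{N+2}\Xi_{N+2}^\top)^{-1}\big]=O_{\mathrm P}(N^24^{N-m})=o_{\mathrm P}(1).$$

The matrix $\Lambda$ with rows $\nu_jw_j^\top A^{-1}$, $j\le m$, satisfies $\Xi_m\Lambda=I-E$. Writing $\Xi_m^+$ for the pseudo-inverse,

$$V/N\ge\|\Lambda\|_2^2\ge\|\Xi_m^+(I-E)\|_2^2\ge(1-o_{\mathrm P}(1))\operatorname{tr}\big[(\Xi_m\Xi_m^\top)^{-1}\big].$$

By the law of the diagonal entries, the last trace tends to $2$ in $L^1$. Hence $\liminf\mathbb EV/k\ge2$. ∎

### 5.7. Proof of Proposition 4.1

With respect to the law of $X$, the law of the complete cases has a density $f_1$ with values in $[p_0,1/p_0]$. The law of the incomplete cases has a bounded density $f_0$. Hence $p_0\Gamma_X\le\Gamma\le\Gamma_X/p_0$, and (B.2) and (B.3), with $\alpha=1/2$, are inherited from the Gaussian law.

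For (B.4), fix $m$ and let $\xi=(\lambda_j^{-1/2}\langle X,v_j\rangle)_{j\le m}$. This vector is centered Gaussian, with covariance at most $p_0^{-1}I_m$. Let $K_m$ be the matrix with entries

$$\frac{\langle(\Gamma_{mis}-\Gamma)v_i,v_j\rangle}{\sqrt{\lambda_i\lambda_j}},\qquad i,j\le m .$$

Then $K_m=\mathbb E(f\,\xi\xi^\top)$, where $f=f_0(X)-f_1(X)$ is bounded and centered. Therefore

$$\|K_m\|_2^2=\mathbb E\big(f\,\langle K_m\xi,\xi\rangle\big)\le\|f\|_{L^2}\big(\operatorname{Var}\langle K_m\xi,\xi\rangle\big)^{1/2}\le\sqrt2\,p_0^{-1}\|f\|_{L^2}\|K_m\|_2 .$$

So $\|K_m\|_2$ is bounded in $m$, and these entries define the Hilbert–Schmidt operator required in (B.4). ∎

## References

For [2], [7], [10] and [14], statement numbers refer to the arXiv versions.

[1] Cardot, H., Ferraty, F. and Sarda, P., Functional linear model, Statistics and Probability Letters, 45 (1999) 11–22.

[2] Cardot, H., Mas, A. and Sarda, P., CLT in functional linear regression models, Probability Theory and Related Fields, 138 (2007) 325–361. arXiv:math/0508073.

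[3] Crambes, C. and Henchiri, Y., Regression imputation in the functional linear model with missing values in the response, Journal of Statistical Planning and Inference, 201 (2019) 103–119.

[4] Crambes, C. and Mas, A., Asymptotics of prediction in functional linear regression with functional outputs, Bernoulli, 19 (2013) 2627–2651.

[5] Hall, P. and Horowitz, J. L., Methodology and convergence rates for functional linear regression, The Annals of Statistics, 35 (2007) 70–91.

[6] Hucker, L. and Wahl, M., A note on the prediction error of principal component regression in high dimensions, arXiv:2212.04959, 2022.

[7] Jirak, M. and Wahl, M., Quantitative limit theorems and bootstrap approximations for empirical spectral projectors, arXiv:2208.12871, 2022.

[8] Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J., Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440, 2026.

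[9] Little, R. J. A. and Rubin, D. B., Statistical Analysis with Missing Data (Second edition). John Wiley, New York, 2002.

[10] Mourtada, J., Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, The Annals of Statistics, 50 (2022) 2157–2178. arXiv:1912.10754.

[11] Ramsay, J. O. and Silverman, B. W., Functional Data Analysis (Second edition). Springer, New York, 2005.

[12] Reiß, M. and Wahl, M., Nonasymptotic upper bounds for the reconstruction error of PCA, The Annals of Statistics, 48 (2020) 1098–1123.

[13] Shannon, L., Liu, S. and Reluga, K., Distribution shift in missing data imputation: a risk-based perspective and importance-weighted correction under MAR, arXiv:2602.06713, 2026.

[14] Wahl, M., A note on the prediction error of principal component regression, arXiv:1811.02998, 2018.
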